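# A compression horizon for the predictive information bottleneck in typical chaotic maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive compression selects the variables of a dynamical system that say most about its future. We analyze it for chaotic maps observed with $L$ bits per coordinate, at lags $\tau L$, to leading order as $L\to\infty$. The results hold for almost every (prevalent) diffeomorphism of a torus, in any dimension $d\ge2$ and any finite smoothness class $C^\nu$ with $\nu\ge2$. They apply to each ergodic measure of positive entropy that is hyperbolic SRB or absolutely continuous. We first prove the law proposed by Shaw and Farmer: present and future share $\max(D-h\tau,0)L$ bits, where $D$ is the Lyapunov dimension and $h$ is the sum of the positive Lyapunov exponents. We then show that compression has its own sharp horizon, $\tau_c=1/\lambda_1+1/|\lambda_{\lceil D\rceil}|\le D/h$. Before it, an explicit deterministic encoder stores only predictive bits. Between the two horizons, every encoder wastes a fixed fraction of the bits it stores, and this fraction tends to one as $\tau\to D/h$. The horizons differ whenever $D>2$ and the exponents are distinct. They coincide when $D\le2$, and we then determine the optimal encoders.

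## I. Introduction

A weather map constrains tomorrow's weather through a huge number of details. A forecaster hopes that the useful part can be separated from the rest and stored in a much shorter description. Model reduction rests on the same hope: if a system can be predicted, some reduced variables should carry the prediction.

Schmitt et al. [1] turned this idea into a method by applying the information bottleneck (IB) [2] to the present and future states of a system. Their motivation was to dispense with a separation of time scales. Their analysis of the optimal encoder, however, is perturbative and assumes a gap in the spectrum of the transfer operator. Exact solutions exist for Gaussian and linear systems [3,4]. For chaotic systems the bottleneck has been explored numerically [1,5], and the number of nearly optimal predictive features has been related to fractal dimensions [6].

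Even the amount of predictive information in a chaotic system is delicate. Shaw and Farmer argued that it starts at the attractor's dimension times the number of observed digits, and falls at the entropy rate until nothing is left [7,8]. This has been studied for one-dimensional maps [9], and a related time scale is known exactly for linear maps of the torus [10]. The law is false for some systems, such as two uncoupled maps with different exponents. Moreover, it does not say whether the shared information can be isolated in a variable. For general pairs of random variables it cannot [11].

This paper has three aims:

1. to prove the Shaw–Farmer law for almost every torus diffeomorphism in its chaotic steady states, as defined in Sec. II;
2. to find the lag up to which an encoder can store predictive information without waste (Sec. III);
3. to identify the latent variables before that lag, and bound their cost after it (Secs. III and IV).

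The main finding is a range of lags in which the system is predictable but every predictive description is inefficient. Section V shows that this range can be opened by an arbitrarily weak generic coupling.

Our proofs use several earlier ideas. The covering argument for upper bounds is that of Ruelle and Ledrappier [12,13]. Independent random perturbations were used for lower bounds on dimension in Refs. [14,15], and perturbing an orbit one point at a time appears in Ref. [16]. Muchnik used the scarcity of short cycles in a graph to rule out common information [17]. Complete proofs are in the appendices.

## II. Chaos at finite precision

### A. Observations and encoders

Let $F$ be a $C^\nu$ diffeomorphism of $\mathbb T^d$, with integers $d,\nu\ge2$. Draw $x$ from an invariant measure $\mu$ and write $x_m=F^mx$. Let $[x]_l$ be the dyadic cube of side $2^{-l}$ that contains $x$. The observed state is
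$$X_m=[x_m]_L .$$
Finite precision is the only source of uncertainty. Logarithms are in base two, $\mathcal H$ denotes entropy, $[u]_+=\max(u,0)$, and $\epsilon=2^{-L}$.

We take the lag to be $n=\lfloor\tau L\rfloor$ with $\tau>0$. An encoder is any conditional distribution of a variable $H$ given $X_0$. It may depend on $F,\mu,L$ and $n$. The IB objective is
$$\mathcal L_{\rm IB}=I(H,X_0)-\beta I(H,X_n).$$
At leading order in $L$, the first IB transition occurs at
$$\beta_1(\tau)=\inf\Big\{\beta>0:\ \liminf_{L\to\infty}L^{-1}\inf_H\mathcal L_{\rm IB}<0\Big\}.$$
This is the least number of stored bits per predictive bit. Data processing gives $\beta_1\ge1$.

### B. Steady states attract a set of positive volume

We call $\mu$ a **chaotic steady state** if it is ergodic, has positive entropy, and has the following property. There is a random pair $(x,y)$ such that $x$ has law $\mu$, $y$ has a density, and almost surely
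$$\limsup_{m\to\infty}m^{-1}\log|x_m-y_m|<0 .$$
The last property holds for absolutely continuous measures and for Sinai–Ruelle–Bowen (SRB) measures without zero exponents (Appendix A). We assume neither uniform hyperbolicity nor mixing.

### C. Typical maps are small random deformations

Fix any $C^\nu$ diffeomorphism $f$ and set
$$F=g\circ f,$$
where $g$ is the random volume-preserving diffeomorphism built in Appendix A. It is drawn once, so $F$ is deterministic and autonomous. The law of $g$ does not depend on $f$, has compact support, and can be concentrated as close to the identity in $C^\nu$ as we wish.

A statement valid for every $f$ and almost every $g$ is *prevalent*, in the group version of the notion of Ref. [18]. If $f$ preserves volume, so does $F$. Our results therefore cover both conservative and dissipative systems.

### D. The Lyapunov spectrum sets two horizons

Let $\lambda_1\ge\dots\ge\lambda_d$ be the exponents of a chaotic steady state, and let $S_j=\lambda_1+\dots+\lambda_j$. Then $S_1>0\ge S_d$ (Appendix A). Let $q$ be the first index with $S_q\le0$, and put
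$$D=q-1+\frac{S_{q-1}}{|\lambda_q|},\qquad h=\sum_i[\lambda_i]_+,\qquad S_*=\min_{j<q}S_j>0 .$$
Thus $D$ is the Lyapunov dimension and $q=\lceil D\rceil$.

The function $G(s)=\sum_i[1+\lambda_is]_+$ is convex, and its slopes are partial sums $S_j$. Hence
$$\min_{s\ge0}G(s)=G(1/|\lambda_q|)=D,\qquad G(s)\ge D+S_*(s-1/|\lambda_q|).\tag{1}$$

We define the **compression horizon** and the **prediction horizon** by
$$\tau_c=\frac1{\lambda_1}+\frac1{|\lambda_q|},\qquad \tau_p=\frac Dh .$$
They satisfy
$$h(\tau_p-\tau_c)=\sum_{\lambda_i>0}\Big(1-\frac{\lambda_i}{\lambda_1}\Big)+\sum_{i\le q,\ \lambda_i\le0}\Big(1-\frac{|\lambda_i|}{|\lambda_q|}\Big).$$
So $\tau_c\le\tau_p$, with equality exactly when $\lambda_1,\dots,\lambda_q$ take only two values. Equality always holds if $D\le2$. It never holds if $D>2$ and the exponents are distinct.

## III. The bottleneck in terms of the Lyapunov spectrum

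### A. General results

Consider observations at times $0\le t_1<\dots<t_J$ with precisions $r_1,\dots,r_J>0$, both in units of $L$:
$$Y=\big([x_{\lfloor t_jL\rfloor}]_{\lfloor r_jL\rfloor}\big)_{j\le J}.$$
A *run* is a set $\mathcal C$ of consecutive indices, and $t_{\mathcal C}$ is its first time. Define
$$\mathcal E_\lambda(t,r)=\min\ \sum_{\mathcal C}\ \min_{s\ge0}\ \sum_{i=1}^d\ \max_{j\in\mathcal C}\big[r_j+\lambda_i(s+t_j-t_{\mathcal C})\big]_+ ,\tag{2}$$
where the outer minimum is over partitions of $\{1,\dots,J\}$ into runs. This function is homogeneous of degree one and Lipschitz in $(t,r)$. It is nondecreasing in each $\lambda_i$.

**Theorem 1.** *For every $f$ and almost every $g$, the following holds for every chaotic steady state of $F=g\circ f$ and all $(t,r)$. If $p(Y)$ is the probability of the observed value, then*
$$-L^{-1}\log p(Y)\longrightarrow\mathcal E_\lambda(t,r)$$
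*in mean. In particular, $\mathcal H(Y)/L\to\mathcal E_\lambda(t,r)$.*

**Proof.** See Appendices B–D. The idea is to estimate the probability that two independent orbits give the same observations. A run is an encounter during which the orbits stay close, and it begins a time $s$ before its first observation. The inner sum in Eq. (2) measures the volume of positions from which such an encounter can start. Just before each encounter, one orbit crosses a small region that neither orbit visits at any other time. The deformation of the map in that region acts as an independent kick, so the volumes multiply.

For one observation, Theorem 1 is the Kaplan–Yorke equality [19], established for surface maps, random compositions and certain coupled baker's maps in Refs. [20,14,21]. Our argument covers this case, so we do not assume it. Our subject is the dependence between different times.

When all $r_j=1$, a run of duration $t$ contributes $D+ht$. Hence
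$$\mathcal E_\lambda=D+\sum_j\min\{h(t_{j+1}-t_j),D\}.\tag{3}$$
Two observations give the Shaw–Farmer law,
$$I(X_0,X_n)=[D-h\tau]_+\,L+o(L).\tag{4}$$

### B. Compression can fail before prediction does

Our main result describes how the information in Eq. (4) can be encoded.

**Theorem 2.** *For every $f$ and almost every $g$, the following holds for every chaotic steady state of $F=g\circ f$.*

*(a) Let $0<\tau<\tau_c$ and $0<r\le1-\tau/\tau_c$. Let $\hat x$ be the center of the cell $X_0$, and set*
$$H=[F^m\hat x]_{\lfloor rL\rfloor},\qquad m=\Big\lfloor\frac{\tau L}{\lambda_1\tau_c}\Big\rfloor .\tag{5}$$
*Then $\mathcal H(H)=rDL+o(L)$ and $\mathcal H(H|X_n)=o(L)$. In particular, $\beta_1(\tau)=1$.*

*(b) Let $\tau_c<\tau<\tau_p$. Uniformly over all encoders,*
$$I(H,X_0)\ \ge\ \Big(1+\frac{S_*(\tau-\tau_c)}{6(D-h\tau)}\Big)I(H,X_n)-o(L).\tag{6}$$
*Consequently,*
$$1+\frac{S_*(\tau-\tau_c)}{6(D-h\tau)}\ \le\ \beta_1(\tau)\ \le\ \frac{D}{D-h\tau}.\tag{7}$$

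*(c) If $\tau\ge\tau_p$, then $\beta_1(\tau)=\infty$.*

**Proof.** Part (c) follows from Eq. (4). So does the upper bound in Eq. (7), by taking $H=X_0$. The rest is proved in Appendix E, along the following lines.

The present fixes the coarse position of the orbit for the next $L/\lambda_1$ steps. The future fixes it for the preceding $L/|\lambda_q|$ steps. When these windows overlap, both ends know the position at an intermediate time. This is the variable in Eq. (5).

When the windows do not overlap, view each orbit as an edge joining its present cell to its future cell. An efficient encoder forces this graph to have many short cycles. But the edges of a cycle typically follow different routes between the two windows, where they receive independent kicks. Cycles are then no more frequent, at leading order, than in a random graph.

If $\tau_c<\tau_p$, the two bounds in Eq. (7) have the same order as $\tau\to\tau_p$. Thus $\beta_1$ diverges like $1/(\tau_p-\tau)$. Near the prediction horizon, no encoder is more than a constant factor more efficient than storing the whole observed state.

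## IV. Properties of the latent variables

Throughout this section, $F$ and $\mu$ are as in the theorems, and $P=D-h\tau$.

### A. Equal horizons give a unique optimal variable

**Corollary.** *Suppose $\tau<\tau_c=\tau_p$, as happens for $\tau<\tau_p$ when $D\le2$. Let $H_*$ be the encoder (5) with $r=1-\tau/\tau_c$. For every $R>0$,*
$$\lim_{L\to\infty}L^{-1}\sup\{I(H,X_n):I(H,X_0)\le RL\}=\min(R,P).$$
*For each $\beta>1$, $H_*$ minimizes $\mathcal L_{\rm IB}$ up to $o(L)$. Every other encoder that does so satisfies*
$$\mathcal H(H_*|H)=o(L),\qquad I(H,X_0|H_*)=o(L).$$

**Proof.** Here $(1-\tau/\tau_c)D=P$, so the first claim follows from Theorem 2(a), Eq. (4) and data processing. Next write
$$\mathcal L_{\rm IB}=[I(H,X_0)-I(H,X_n)]-(\beta-1)I(H,X_n).$$
This is at least $-(\beta-1)PL-o(L)$, and $H_*$ attains the bound. Any encoder that attains it has both informations equal to $PL+o(L)$, so $I(X_0,X_n|H)=o(L)$. Therefore
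$$\mathcal H(H_*|H)\le I(X_0,X_n|H)+\mathcal H(H_*|X_n)=o(L).$$
Finally, $I(H,X_0|H_*)=I(H,X_0)-I(H,H_*)=o(L)$. ∎

In this case the optimal latent variable is a coarse forecast of an intermediate state.

### B. How large the latent space must be

Ref. [1] proposes to enlarge the latent space until the predictive information saturates. With equal horizons, saturation up to $o(L)$ takes $2^{PL+o(L)}$ states. The exponent vanishes as $\tau\to\tau_p$.

If instead $\tau_c<\tau<\tau_p$, Eq. (6) shows that saturation requires at least
$$2^{[P+S_*(\tau-\tau_c)/6]L-o(L)}$$
states. This exponent stays bounded away from zero as $\tau\to\tau_p$, although the information being captured tends to zero.

### C. Memory does not explain the failure

Finite precision makes the observed process non-Markovian. By Eq. (3), however, $I(X_{-n},X_n|X_0)=o(L)$ for every $\tau$. The measure of memory used in Ref. [1] thus vanishes at leading order, including between the two horizons.

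## V. Application: two weakly coupled cat maps

Let $M=\begin{pmatrix}2&1\\1&1\end{pmatrix}$ act on $\mathbb T^2$, with exponents $\pm\lambda$. Take $f=M^3\times M$ on $\mathbb T^4$, with $\mu$ the volume. The exponents are $(3\lambda,\lambda,-\lambda,-3\lambda)$, so
$$\tau_c=\frac{2}{3\lambda},\qquad\tau_p=\frac1\lambda .$$

The uncoupled map is exceptional. The proof of Theorem 2(a) uses only estimates valid for every map and the entropy of a single observation, so it applies to the slow factor $M$. That factor supplies $(2-\lambda\tau)L$ predictive bits without waste for every $\tau<2/\lambda$. Both Eq. (4) and Eq. (6) fail.

Now let $F=g\circ f$ with $g$ close to the identity. This is a volume-preserving $C^2$ Anosov map, so volume is a chaotic steady state. Its exponents are close to those of $f$, because the dominated splitting into four lines persists. For almost every $g$, compression without waste therefore ends near $2/(3\lambda)$, and prediction ends near $1/\lambda$. The coupling can be as weak as we wish, provided it is fixed before $L\to\infty$.

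## VI. Conclusion

For chaotic steady states of typical torus diffeomorphisms, the Lyapunov spectrum determines how much the present says about the future at leading order. It also determines the lag beyond which none of that information can be stored without waste. Predictability alone therefore does not guarantee efficient reduced variables.

Several questions remain open. We have not found the exact IB curve when the horizons differ, or its behavior at $\tau=\tau_c$. The theorems do not cover flows, dynamical noise, or prevalence in $C^\infty$. They also ignore terms of order $o(L)$. In particular, they do not conflict with the regime of Ref. [1], where a few eigenfunctions carry a small amount of information.

## Appendix A: Random deformations and steady states

### 1. The law of $g$

Choose smooth divergence-free vector fields $v_1,\dots,v_d$ on $\mathbb R^d$, supported in $|w|\le4$, with $v_i$ equal to the basis vector $e_i$ on $|w|\le3$. For example, take $v_i=(\partial_j\psi)e_i-(\partial_i\psi)e_j$, where $j\ne i$ and $\psi$ is $w_j$ times a cutoff.

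For each dyadic scale $\ell\le1/16$, choose an $\ell$-dense set of $O(\ell^{-d})$ centers in $\mathbb T^d$. A *site* $B$ consists of a scale $\ell$ and one of its centers $w_B$. Let $\phi_B$ be the time-one flow of
$$\sum_i a_{B,i}\,v_i\big((w-w_B)/\ell\big).$$
The parameters $a_B$ are independent, and uniform in the ball of radius $\sigma_\ell=\vartheta\ell^{\nu+d+2}$. Here $\vartheta>0$ is small.

Order the sites by decreasing scale and set $g=\phi_{B_1}\circ\phi_{B_2}\circ\cdots$. Since $\sum_B\|\phi_B-\mathrm{id}\|_{C^{\nu+1}}=O(\vartheta)$, the composition converges in $C^\nu$, uniformly in the parameters. The limit is a volume-preserving diffeomorphism within $O(\vartheta)$ of the identity.

For a given site, write $g=g_+\circ\phi_B\circ g_-$. The maps $g_\pm$ preserve volume and do not depend on $a_B$. The map $g_-$ moves points by less than $\ell$. Put
$$O_B=\{z:|f(z)-w_B|\le5\ell\},$$
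and say that $B$ *catches* $z$ if $|f(z)-w_B|\le\ell$. Two properties follow.

- **(K1)** Outside the closed set $O_B$, the map $F$ does not depend on $a_B$.
- **(K2)** If $B$ catches $z$, then $F(z)=g_+(g_-(f(z))+a_B)$. Given the other parameters, $F(z)$ has density at most $C\sigma_\ell^{-d}$.

We fix $\Lambda\ge2$ bounding the first two derivatives of $f^{\pm1}$ and $F^{\pm1}$, for all parameters.

### 2. Facts about steady states

For an absolutely continuous measure, the pair of Sec. II B is $y=x$.

For a hyperbolic SRB measure, draw $y$ uniformly from the local stable manifold of $x$. Absolute continuity of the stable lamination [22] says that a Lebesgue-null set meets the stable leaves through almost every point of a transversal in sets of zero leaf volume. Since $\mu$ has densities along unstable manifolds, this holds for the leaf of $\mu$-almost every $x$. Hence $y$ has a density.

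For any chaotic steady state, Ruelle's inequality [12] gives $\lambda_1>0$. Also, $\int|\det\nabla F^m|\,dy=1$, so almost every $y$ satisfies $|\det\nabla F^m(y)|\le m^2$ for large $m$. The orbits of $x$ and $y$ are asymptotic, so $S_d\le0$.

We use the Oseledets–Pesin reduction theorem [23] in the following form. For each $\delta>0$ there are measurable invertible matrices $\Psi(x)$ such that, almost everywhere:

- $m^{-1}\log\|\Psi(x_m)^{\pm1}\|\to0$;
- $\Psi(Fx)\nabla F(x)\Psi(x)^{-1}$ is block diagonal, with one block for each distinct exponent;
- the block of $\lambda_i$ has singular values between $2^{\lambda_i-\delta}$ and $2^{\lambda_i+\delta}$.

## Appendix B: The upper bound in Theorem 1

We show that $\limsup\mathcal H(Y)/L\le\mathcal E_\lambda$ for every $C^2$ diffeomorphism and every ergodic measure. By subadditivity and continuity, it suffices to treat one run and one $s>0$.

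Shift the observation times to $\hat t_j=s+t_j-t_1$. Let $r(t)$ be the least concave function on $[0,\hat t_J]$ with $r(0)=0$ and $r(\hat t_j)\ge r_j$. It is nonnegative and piecewise linear.

Fix an integer $K$, and let $s_i(x)$ be the singular values of $\nabla F^K(x)$. Suppose $|l'-l|=O(K)$ and $l\ge l_0(K)$. By linearization, the image of $[x]_l$ under $F^K$ meets at most $C_d\prod_i\max(1,s_i(x)2^{l'-l})$ cubes of side $2^{-l'}$. By Oseledets' theorem, $K^{-1}\log s_i\to\lambda_i$ in mean. Therefore
$$\mathcal H\big([x_K]_{l'}\,\big|\,[x]_l\big)\le\sum_i[K\lambda_i+l'-l]_++o(K).$$

Apply this to the chain of observations at times $uK\le\hat t_JL$, with precisions $l_0+\lceil Lr(uK/L)\rceil$. The first has entropy $O(1)$, and the chain determines $Y$ up to $O(1)$ bits. Letting $L\to\infty$ and then $K\to\infty$ gives
$$\limsup_L\frac{\mathcal H(Y)}L\le\sum_i\int_0^{\hat t_J}[\lambda_i+r'(t)]_+\,dt .$$
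The function $r(t)+\lambda_it$ is concave and vanishes at zero, so the $i$th integral equals its maximum. That maximum is attained at a vertex and equals $\max_j[r_j+\lambda_i\hat t_j]_+$. ∎

## Appendix C: Three volume estimates

No invariant measure appears in this appendix. Fix an integer $A\ge1$ and a small rational $\eta>0$, and put
$$N=AL,\qquad\rho=\epsilon^\eta,\qquad C_0=\sqrt d+2 .$$
Inequalities are asserted for all large $L$. Constants in $O(\eta)$ may depend on $f,d,\nu,A$, on the number of observations and on the graph in Lemma 3. They do not depend on $\eta$, or on the parameters $\chi,\delta$ below.

We use sites at the scale $\ell$ with $\rho/(40\Lambda)<\ell\le\rho/(20\Lambda)$. Then $O_B$ has diameter at most $\rho/2$. Both the number of sites and the density bound in (K2) are $\epsilon^{-O(\eta)}$.

An orbit segment is **sparse** if its points are more than $2\Lambda\rho$ apart. Let $\mathcal S_j$ be the set of $z$ for which $z,Fz,\dots,F^jz$ is sparse.

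Let $\chi_1\ge\dots\ge\chi_d$ be rationals with $|\chi_i|\le1+\log\Lambda$, and group equal entries into blocks. A *model matrix* is block diagonal, each block being $2^{\chi_i}$ times an orthogonal matrix. Let $\delta<\eta/3$ be a positive rational that is sufficiently small compared with the gaps between the distinct $\chi_i$.

A point $y$ is **regular** if there are matrices $\Psi_0,\dots,\Psi_N$ with $\|\Psi_m^{\pm1}\|\le\epsilon^{-\delta}$ such that each $\Psi_{m+1}\nabla F(y_m)\Psi_m^{-1}$ is within $\delta$ of a model matrix. It is **good** if it is regular and lies in $\mathcal S_N$.

### 1. One encounter

**Lemma 1.** *Let $y$ be regular, let $0\le m_0\le n_1\le\dots\le n_J\le N$, and let $l_j\ge0$. Write $z_m=F^{m-m_0}z$. Let $V$ be the set of $z$ such that $|z_m-y_m|\le\rho$ for $m_0\le m\le n_J$, and $|z_{n_j}-y_{n_j}|\le C_02^{-l_j}$ for all $j$. Then*
$$\log\operatorname{vol}V\le-\sum_i\max_j\,[l_j+\chi_i(n_j-m_0)]_++O(\eta)L .$$

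**Proof.** Add an index $j=0$ with $n_0=m_0$ and $l_0=0$. For each $i$, choose $j(i)$ maximizing $l_j+\chi_i(n_j-m_0)$, with the same choice throughout a block. Put $m_i=n_{j(i)}$. Comparing two maximizers gives $(\chi_i-\chi_{i'})(m_i-m_{i'})\ge0$, so $m_1\ge\dots\ge m_d$.

We first prove a linear statement. Let $u_{m+1}=M_mu_m$, where each $M_m$ is within $2\delta$ of a model matrix. Consider the map sending $u_{m_0}$ to the vector whose $i$th entry is the $i$th coordinate of $u_{m_i}$. We claim that
$$\log|\det|\ge\sum_i\chi_i(m_i-m_0)-O(\delta)L .\tag{8}$$

To compute the determinant, start at time $m_1$ with the constant form $1$ and move backward in time. Wedge with the $i$th coordinate form $e_i^*$ at time $m_i$, and pull back by $M_m$ at each step. During the step from $m+1$ to $m$, the degree is $k=\#\{i:m_i>m\}$, which is the end of a block.

A model matrix multiplies $e_1^*\wedge\dots\wedge e_k^*$ by $\pm2^{\chi_1+\dots+\chi_k}$. It preserves the orthogonal complement of this form. For $k<d$, its norm there is smaller by the factor $2^{\chi_{k+1}-\chi_k}$. Consider the cone of forms whose component along $e_1^*\wedge\dots\wedge e_k^*$ is at least as large as the remainder. For small $\delta$, pulling back preserves this cone and multiplies the leading component by at least $2^{\chi_1+\dots+\chi_k-O(\delta)}$. Wedging with $e_{k+1}^*$ preserves the leading component and does not increase the norm of the remainder. Multiplying over all steps proves Eq. (8).

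Now let $\Phi(z)_i$ be the $i$th coordinate of $\Psi_{m_i}(z_{m_i}-y_{m_i})$. In the coordinates $\Psi_m$, differences of two orbits from $V$ evolve by matrices within $\delta+\Lambda\epsilon^{\eta-2\delta}\le2\delta$ of model matrices. So do tangent vectors. Thus Eq. (8) shows that $\Phi$ is injective on $V$, and bounds its Jacobian below. The image lies in a box with sides $2C_0\epsilon^{-\delta}2^{-l_{j(i)}}$. Changing variables proves the lemma. ∎

### 2. Two orbits

Take integers $0\le m_0\le n_1\le\dots\le n_J\le N$ and $2\eta L\le l_j\le N$. Define
$$Z(y)=\operatorname{vol}\big\{z\in\mathcal S_{n_J-m_0}:\ |F^{n_j-m_0}z-y_{n_j}|\le C_02^{-l_j}\ \text{for all }j\big\}.$$

**Lemma 2.** *We have*
$$\mathbb E_g\int_{y\ {\rm good}}Z(y)\,dy\le2^{-\mathcal E_\chi((n_j),(l_j))}\,\epsilon^{-O(\eta)} .$$

**Proof.** Take a contributing pair and write $z_m=F^{m-m_0}z$. Each $n_j$ lies in a maximal interval of times on which $|z_m-y_m|\le\rho$. These intervals partition the observations into runs. Let $m_{\mathcal C}$ be the first time in the interval of the run $\mathcal C$.

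If $m_{\mathcal C}>m_0$, set $u=m_{\mathcal C}-1$. Then $\rho<|z_u-y_u|\le\Lambda\rho$. Choose a site $B_{\mathcal C}$ that catches $z_u$. The set $O_{B_{\mathcal C}}$ contains no other point of either segment:

- it excludes $y_u$, because its diameter is less than $\rho$;
- it excludes the other $z_m$, by sparsity;
- it excludes the other $y_m$, since these would lie within $2\Lambda\rho$ of $y_u$.

In particular, the chosen sites are distinct.

There are $\epsilon^{-O(\eta)}$ possible lists of runs, times and sites. Fix one list and condition on all parameters other than the $a_{B_{\mathcal C}}$. Let $F^\circ$ be the map with those parameters set to zero.

By (K1), the segment of a contributing $y$ is an $F^\circ$-orbit, and $y$ is regular for $F^\circ$. Also by (K1), the segment of $z$ equals the following auxiliary sequence. It follows $F^\circ$, except that at the step from $m_{\mathcal C}-1$ to $m_{\mathcal C}$ the parameter $a_{B_{\mathcal C}}$ alone is switched on.

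In this sequence, the position at time $m_{\mathcal C}-1$ depends only on $z$ and on earlier kicks. If $B_{\mathcal C}$ catches it, the next position has conditional density at most $\epsilon^{-O(\eta)}$, by (K2). That position must lie in the set $V_{\mathcal C}$ of Lemma 1, formed with $F^\circ$, $y$ and the run $\mathcal C$. If the first run starts at $m_0$, integration over $z$ replaces its kick.

For fixed $y$, the list therefore contributes at most $\epsilon^{-O(\eta)}\prod_{\mathcal C}\operatorname{vol}V_{\mathcal C}$. Lemma 1 and Eq. (2) finish the proof. ∎

### 3. A network of orbits

Fix integers $T,n\ge0$ with $T+n\le N$, and a rational $D'>0$. Call $y\in\mathcal S_{T+n}$ **light** if
$$\operatorname{vol}\{z\in\mathcal S_j:|F^jz-y_m|\le C_0\epsilon\}\le\epsilon^{D'}\quad\text{for }m\in\{T,T+n\},\ 0\le j\le m.\tag{9}$$

Let $\Gamma$ be a finite connected bipartite graph, and put $\omega=\sum_v(\deg v-1)$. Assign time $T$ to the vertices on one side, called present vertices, and time $T+n$ to the others, called future vertices.

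A *configuration* assigns a light point $y^e$ to each edge, so that edges sharing a vertex have orbits within $C_0\epsilon$ at the time of that vertex. An edge $e$ is **exposed** if some $y^e_m$, with $T\le m<T+n$, is farther than $\rho$ from every $y^{e'}_{m'}$ with $e'\ne e$ and $0\le m'\le T+n$.

**Lemma 3.** *Fix a spanning tree of $\Gamma$. The configurations in which all edges outside the tree are exposed have expected volume at most $\epsilon^{D'\omega-O(\eta)}$.*

**Proof.** For each edge $e$ outside the tree, choose a time $m_e$ at which it is exposed and a site $B_e$ catching $y^e_{m_e}$. Then $O_{B_e}$ contains no other point of any segment. Fix these choices, at a cost $\epsilon^{-O(\eta)}$. Condition on the remaining parameters, define $F^\circ$ as before, and put $O=\bigcup_eO_{B_e}$.

Lightness depends on the selected parameters, so we weaken it. Call $y$ *weakly light* if Eq. (9) holds for $F^\circ$ when we count only those $z$ whose segment avoids $O$ before its last point. This property does not depend on the $a_{B_e}$. By (K1), a light point whose segment avoids $O$ is weakly light.

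The tree edges thus carry weakly light $F^\circ$-orbits. Order them so that each one after the first meets an earlier one. Given the earlier edges, each is confined to a set of volume at most $\epsilon^{D'}$. If $\Gamma$ has $\mathsf v$ vertices, the tree configurations lie in a fixed set of volume at most $\epsilon^{D'(\mathsf v-2)}$.

Now fix the tree configuration and take an edge $e$ outside the tree. Weak lightness of a tree edge at its present vertex confines $y^e$ to a set of volume at most $\epsilon^{D'}$. Its orbit follows $F^\circ$ until time $m_e$. Weak lightness of a tree edge at its future vertex, with $j=T+n-m_e-1$, confines $y^e_{m_e+1}$ to another set of volume at most $\epsilon^{D'}$. By (K2), this has probability at most $\epsilon^{D'-O(\eta)}$ over $a_{B_e}$.

Different edges use independent parameters, so each contributes a factor $\epsilon^{2D'-O(\eta)}$. If $\Gamma$ has $\mathsf e$ edges, the total power of $\epsilon^{D'}$ is $\mathsf v-2+2(\mathsf e-\mathsf v+1)=\omega$. ∎

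### 4. The full-measure set of maps

There are countably many choices of $A,J,\eta,\chi,\delta,D'$ and $\Gamma$. For each choice, the integer times and precisions take only polynomially many values in $L$. Apply Markov's inequality with an extra factor $\epsilon^{-\eta}$, and then the Borel–Cantelli lemma.

It follows that, for almost every $g$, Lemmas 2 and 3 hold without the expectation, for every choice and all large $L$. We fix such a $g$ from now on. This condition does not refer to $\mu$, so it serves all chaotic steady states at once.

## Appendix D: The lower bound in Theorem 1

**Lemma 4.** *Let $\mu$ be a chaotic steady state and let $\xi>0$. There is $\kappa>0$ with the following property. For every $A$ and $\eta$, one can choose $\chi\ge\lambda$ and $\delta$ as in Appendix C. For large $L$, there are then a pair $(x,y)$ with $x\sim\mu$ and an event $\Omega$ of probability at least $1-\xi$ such that:*

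1. *on $\Omega$, $|x_m-y_m|\le\rho^22^{-\kappa m}$ for all $m\ge0$;*
2. *the law of $y$ restricted to $\Omega$ has density at most $\epsilon^{-O(\eta)}$;*
3. *on $\Omega$, the point $y$ is good.*

From here on, constants in $O(\eta)$ may also depend on $\kappa$.

**Proof.** Start from the pair of Sec. II B. Choose $\kappa$ and $K$ so that, with probability at least $1-\xi/2$, the density at $y$ is at most $K$ and $|x_m-y_m|\le K2^{-\kappa m}$ for all $m$. Advance both points by $\lceil3\eta L/\kappa\rceil$ steps. This gives properties 1 and 2.

Choose $\delta<\eta/3$ small compared with the gaps of $\lambda$. Choose a rational $\chi\ge\lambda$ with the same blocks and with $|\chi-\lambda|$ much smaller than $\delta$. Apply the reduction theorem with a tolerance much smaller than $\delta$. With probability tending to one, the matrices $\Psi(x_m)$ show that $x$ is regular with tolerance $\delta/2$. By property 1, the same matrices show that $y$ is regular.

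It remains to show that $x_0,\dots,x_N$ are more than $3\Lambda\rho$ apart with probability tending to one. Take a finite partition with entropy rate $h_0>0$ such that the $u$-neighborhood of its boundary has measure $O(\sqrt u)$. Almost every translate of a fine grid works. With probability tending to one, the first $O(L)$ orbit points are all farther than $\sqrt\rho$ from the boundary.

Put $w=\lfloor\eta L/(5\log\Lambda)\rfloor$. Let $\mathcal R$ be the set of points whose first $w$ symbols repeat after some shift $j$ with $1\le j\le N$. If two of the points $x_0,\dots,x_N$ are within $3\Lambda\rho$, their orbits stay within $\sqrt\rho$ for $2w$ steps. Then at least $w$ of the points $x_0,\dots,x_{N+w}$ lie in $\mathcal R$. By Markov's inequality, it suffices to prove that $\mu(\mathcal R)\to0$.

Fix $\zeta>0$. By the Shannon–McMillan–Breiman theorem, we can discard a set of arbitrarily small measure so that, for some $K'$ and all $m$, the cylinder of length $m$ through each remaining point has measure within a factor $K'2^{\zeta m}$ of $2^{-h_0m}$. For a point of $\mathcal R$ with shift $j$, the first $j$ symbols determine the first $j+w$. The remaining part of $\mathcal R$ therefore has measure at most
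$$\sum_{j\le N}K'^2\,2^{(h_0+\zeta)j-(h_0-\zeta)(j+w)}\le K'^2N\,2^{2\zeta N-(h_0-\zeta)w}.$$
This tends to zero if $\zeta$ is small. ∎

**Proof of Theorem 1.** Fix $\xi,\gamma>0$ and take $\kappa$ from Lemma 4. By stationarity, we may delay all observations by an integer multiple $T$ of $L$ with $\kappa T\ge L\max_jr_j$. Choose $A$ large enough to contain all times and precisions, and then choose $\eta$ small.

Take two independent copies of $(x,y)$. If both lie in $\Omega$ and give the same value of $Y$, their $y$-orbits are within $C_02^{-\lfloor r_jL\rfloor}$ at each observation. Lemma 2, the density bound and $\mathcal E_\chi\ge\mathcal E_\lambda$ give, for small $\eta$,
$$\sum_u\Pr(\Omega,Y=u)^2\le\epsilon^{\mathcal E_\lambda-\gamma}.$$
At most $\epsilon^{-\mathcal E_\lambda+2\gamma}$ values $u$ have probability above $\epsilon^{\mathcal E_\lambda-2\gamma}$. By Cauchy–Schwarz,
$$\Pr\big(p(Y)>\epsilon^{\mathcal E_\lambda-2\gamma}\big)\le\xi+\epsilon^{\gamma/2}.$$
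Since $\xi$ is arbitrary, the nonnegative variable $-L^{-1}\log p(Y)$ is at least $\mathcal E_\lambda-2\gamma$ with probability tending to one. Its mean is at most $\mathcal E_\lambda+o(1)$ by Appendix B. As $\gamma$ is arbitrary, it converges in mean. ∎

## Appendix E: Proof of Theorem 2

### 1. Before the compression horizon

Put $r_*=1-\tau/\tau_c$ and $t=\tau/(\lambda_1\tau_c)$. Then
$$t=\frac{1-r_*}{\lambda_1},\qquad\tau-t=\frac{1-r_*}{|\lambda_q|}.$$
Let $W=[x_m]_{\lfloor rL\rfloor}$, with $m=\lfloor tL\rfloor$. Theorem 1 gives $\mathcal H(W)=rDL+o(L)$.

First take $r=r_*$. Evaluate Eq. (2) for $(W,X_n)$ with a single run and $s=r_*/|\lambda_q|$. The two entries in the maximum are $r_*[1+\lambda_i/|\lambda_q|]_+$ and $[1+\lambda_i/|\lambda_q|]_+$. By Eq. (1), $\mathcal H(W,X_n)\le DL+o(L)$. Hence $\mathcal H(W|X_n)=o(L)$. The same holds for $r<r_*$, since $W$ is then coarser.

Next compare the orbits of $\hat x$ and $x$ using the reduction theorem, with a small tolerance $\delta$. With probability tending to one, $\|\Psi(x_u)^{\pm1}\|\le\epsilon^{-\delta}$ for all $u\le m$. As long as the orbits are within $\epsilon^{3\delta}$, their separation in these coordinates grows by at most $2^{\lambda_1+2\delta}$ per step. The initial separation is at most $\sqrt d\,\epsilon$. By induction,
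$$|F^u\hat x-x_u|\le\epsilon^{r_*-O(\delta)}\qquad(u\le m).$$
On this event, each of $H$ and $W$ confines the other to $\epsilon^{-O(\delta)}$ values. Each has at most $2^{dL}$ values in total, and $\delta$ is arbitrary. Therefore $\mathcal H(H|W)$ and $\mathcal H(W|H)$ are $o(L)$. Part (a) follows. ∎

### 2. Between the horizons

Put $P=D-h\tau$ and $\Delta=S_*(\tau-\tau_c)$, both positive. Fix integers $k\ge1$ and $b\ge2$ with
$$2(b-1)P<k\Delta .\tag{10}$$
We will show that every encoder satisfies
$$I(H,X_n)\le\theta\,I(H,X_0)+o(L),\qquad\theta=1-\frac{b-1}{kb}.\tag{11}$$

This implies Eq. (6). Indeed, put $a=\Delta/P$.

- If $a>2$, take $k=1$ and $b=\lceil a/2\rceil$. Then $1/\theta=b\ge1+a/4$.
- If $a\le2$, take $b=2$ and $k=\lfloor2/a\rfloor+1$. Then $1/\theta=1+1/(2k-1)\ge1+a/6$.

Fix small $\xi,\gamma>0$ and a rational $D'\in(D-\gamma,D)$. Take $\kappa$ from Lemma 4, an integer multiple $T$ of $L$ with $\kappa T\ge L$, and $A$ with $AL\ge T+n$. Finally choose $\eta$ sufficiently small. By stationarity, we may replace $(X_0,X_n)$ by
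$$X=[x_T]_L,\qquad X'=[x_{T+n}]_L .$$

**Step 1: neither end knows the middle of the orbit.** Introduce *probes*
$$W_j=[x_{T+\lfloor t_jL\rfloor}]_{\lfloor\eta L\rfloor},\qquad t_j=\frac1{\lambda_1}+\frac{j\eta D}{S_*},\qquad1\le j\le J,$$
where $J=\lfloor\Delta/(\eta D)\rfloor-1$. Thus $t_{J+1}\le\tau-1/|\lambda_q|$. Consider a run in Eq. (2) containing $u\ge1$ probes.

- If it contains only probes, it contributes at least $\eta D+h(u-1)\eta D/S_*\ge u\eta D$.
- If it also contains $X$, its last probe has time at least $t_u$. Use that probe for $i=1$, and use $X$ for all other $i$. The contribution is at least $G(s)+\lambda_1t_u-1\ge D+u\eta D$.
- If instead it contains $X'$, its first probe precedes $\tau$ by at least $1/|\lambda_q|+u\eta D/S_*$. Use $X'$ for every $i$. By Eq. (1), the contribution is at least $D+u\eta D$.

Here we used $h\ge\lambda_1\ge S_*$. By Theorem 1, with probability tending to one, the observed values satisfy
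$$p(X),\,p(X')\ge\epsilon^{D+\gamma},\qquad p(X,X')\le\epsilon^{2D-P-\gamma},\tag{12}$$
and, for every set $S$ of probes, including the empty set,
$$p(X,W_S),\ p(X',W_S)\le\epsilon^{D+|S|\eta D-\gamma}.\tag{13}$$

Lemma 2 with one observation shows that the good points which are not light have volume at most $\epsilon^{D-D'-O(\eta)}$. Let $\Omega_*$ be the part of $\Omega$ on which $y$ is light and Eqs. (12) and (13) hold. By the density bound in Lemma 4, $\Pr(\Omega_*)\ge1-2\xi$ for large $L$.

**Step 2: counting cycles.** Define a truncated transfer operator $U$ on functions of cells by the kernel
$$U(Q',Q)=\frac{\Pr(\Omega_*,X=Q,X'=Q')}{\mu(Q)\mu(Q')}.$$
Kernels, norms and inner products are taken with respect to $\mu$. Let $\mathcal K$ be the kernel of $(U^*U)^k$. We claim that
$$\|\mathcal K\|_{L^b(\mu\otimes\mu)}\le\epsilon^{-C\gamma},\tag{14}$$
where $C$ depends only on $k$ and $b$.

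Let $\Gamma$ consist of two present vertices joined by $b$ internally disjoint paths, each with $2k$ edges. Put an independent copy of $(x,y)$ on each edge. Let $\Pi$ be the probability that all copies lie in $\Omega_*$ and that, at each vertex, the incident edges occupy the same cell. Expanding the kernel and using Eq. (12) gives
$$\|\mathcal K\|_b^b\le\epsilon^{-(D+\gamma)\omega}\,\Pi .$$
It is enough to show that $\Pi\le\epsilon^{D\omega-O(\gamma)}$.

Suppose first that every path has an exposed edge. Removing one exposed edge from each of $b-1$ paths leaves a spanning tree. By Lemma 3 and the density bound, this case contributes at most $\epsilon^{D'\omega-O(\eta)}$, which suffices for small $\eta$.

Otherwise, some path has no exposed edge. Each of its $2kJ$ probe points is then within $2\rho$ of a *witness*, meaning a point $x^{e'}_{m'}$ on another edge. Fix the path, and the edge and time of every witness. There are polynomially many choices in $L$.

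Reveal the edges in an order in which each edge after the first touches an earlier one. Exactly $b-1$ edges join two vertices that have already been reached. By Eq. (12), each of these meets its constraints with conditional probability at most $\epsilon^{2D-P-\gamma}$.

Every other edge after the first reaches a new vertex. Let $S$ be the set of its probes whose witnesses have already been revealed. Each of these probes is confined to $O(1)$ cells. By Eq. (13), the edge meets its constraints with conditional probability at most a constant times $\epsilon^{D+|S|\eta D-\gamma}$.

Let $\Sigma$ be the sum of these numbers $|S|$. The total probability is at most
$$\epsilon^{D\omega-(b-1)P+\eta D\Sigma-O(\gamma)}.\tag{15}$$

We can choose the order so that $\Sigma\ge kJ/2$. Among the probes of the chosen path, let $n_-$ have witnesses to their left on that path, $n_+$ to their right, and $n_o$ on other paths.

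- Revealing the path first, from left to right, gives $\Sigma\ge n_-$.
- Revealing it first, from right to left, gives $\Sigma\ge n_+$.
- Revealing it last gives $\Sigma\ge n_o/2$. Only the probes on its final edge are lost, and we may finish at either end.

Since $n_-+n_++n_o=2kJ$, one of these orders works.

Now $\eta D\Sigma\ge k(\Delta-2\eta D)/2$. By Eq. (10), this exceeds $(b-1)P$ for small $\eta$. So Eq. (15) is at most $\epsilon^{D\omega-O(\gamma)}$, and Eq. (14) follows.

**Step 3: from cycles to encoders.** Generate $H$ from $X$ with any encoder, independently of everything else. For a value $u$ of $H$, let $v_u$ and $v'_u$ be the conditional densities of $X$ and $X'$ with respect to $\mu$. Put
$$\imath=\log v_H(X),\qquad\imath'=\log v'_H(X').$$
Their means are $I(H,X)$ and $I(H,X')$.

Given real numbers $\alpha$ and $\alpha'$, set
$$\bar v_u=v_u\mathbf 1\{v_u\le2^\alpha\},\qquad E_u=\{v'_u\ge2^{\alpha'}\}.$$
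Then $\|\bar v_u\|_2^2\le2^\alpha$ and $\mu(E_u)\le2^{-\alpha'}$. Moreover,
$$\pi:=\Pr(\Omega_*,\ \imath\le\alpha,\ \imath'\ge\alpha')=\mathbb E_u\langle\mathbf 1_{E_u},U\bar v_u\rangle .$$
Apply Cauchy–Schwarz, and then Jensen's inequality in $u$ and for the spectral measure of $U^*U$. This gives
$$\pi^{2k}\le2^{-k\alpha'}\,\mathbb E_u\|U\bar v_u\|_2^{2k}\le2^{-k\alpha'+(k-1)\alpha}\,\mathbb E_u\langle\bar v_u,(U^*U)^k\bar v_u\rangle .$$

The function $\mathbb E_u[\bar v_u\otimes\bar v_u]$ has integral at most one. It is bounded by $2^\alpha$, because $\mathbb E_uv_u=1$. By Hölder's inequality, the last expectation is at most $2^{\alpha/b}\|\mathcal K\|_b$. With Eq. (14), we obtain
$$\pi^{2k}\le2^{k(\theta\alpha-\alpha')}\epsilon^{-C\gamma}.$$

Take $\alpha'=\theta\alpha+2C\gamma L$, so that $\pi$ is exponentially small in $L$, and sum over the integers $|\alpha|\le2dL$. Values of $\imath$ outside this range are negligible. Indeed, for $s\ge0$,
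$$\Pr(\imath\le-s)\le2^{-s},\qquad\Pr(\imath\ge dL+s)\le2^{-s},$$
where the second bound uses $\imath\le-\log\mu(X)$. The same bounds hold for $\imath'$. Hence, uniformly in the encoder,
$$\Pr\big(\imath'>\theta\imath+2C\gamma L+1\big)\le2\xi+o(1).$$
Taking expectations and using the tail bounds again gives
$$I(H,X')\le\theta I(H,X)+O(\gamma+\xi)L+o(L).$$
The implied constant depends only on $d$, $k$ and $b$. Since $\gamma$ and $\xi$ are arbitrary, Eq. (11) follows. ∎
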